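# Operator-norm rates for sparse regression with many responses and a corrupted Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, in operator norm, of a $p\times q$ regression matrix with $s$ nonzero rows from $n\ge q$ observations. An adversary replaces a fraction $\varepsilon$ of the observations, in both the design and the responses. The clean design is Gaussian with a known, well-conditioned covariance, and the noise is standard Gaussian. We show that three semidefinite programs achieve, up to logarithmic factors, the squared error
$$\frac{s+q}{n}+\Big(1\wedge\frac{s}{\sqrt n}\Big)\sqrt{\frac qn}+\varepsilon^2+\frac{\varepsilon s}{\sqrt n},$$
provided that $\varepsilon$ is below a constant and that $s/n$ and $\varepsilon s/\sqrt n$ are logarithmically small. Thus outliers cost no more with $q$ responses than with one, and far fewer than $sq$ observations can suffice. The first and third terms are minimax lower bounds. Exhaustive search avoids the other two, but for isotropic designs with $p\ge s^2$ we match them by lower bounds against low-degree polynomial tests. The main tool is a deterministic theorem on the Robust Lasso with its residual constrained in operator norm. Under a two-sided augmented restricted eigenvalue condition, its solutions are exactly row-sparse, with a bound free of $q$.

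## 1 Introduction

Sparse regression in high dimension rests on convex relaxations, which are analyzed through restricted eigenvalue (RE) conditions [3]. When $o=\varepsilon n$ of the $n$ observations are outliers, a natural relaxation adds a sparse corruption term to the model and penalizes it along with the parameter [2, 6, 21]. The relevant condition is then an *augmented* RE condition, which concerns the design and the identity matrix together. Thompson and Dalalyan [25] proved it for Gaussian designs, with no relation between the sparsity and the number of outliers. They also extended it to matrix parameters and to designs that are themselves corrupted.

For one response and a clean design, this approach gives the minimax rate up to logarithms [8]. Each of the two extensions meets an obstacle. With $q$ responses, outliers can hide among noise vectors of length $\sqrt q$, and the usual relaxation can have a bias of order $\varepsilon\sqrt q$. With a corrupted design, the RE constant of [25] is positive only if the normalized deterministic corruption has operator norm below $0.24$. It is suggested there that a preliminary removal of outliers could ensure this, but no procedure is analyzed.

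This paper asks how well a matrix parameter can be estimated in polynomial time when both obstacles are present. We consider matrices with $s$ nonzero rows and measure the error in operator norm. For a Gaussian model with known covariances, and under the sample size conditions (3) below, we obtain the squared error
$$\underbrace{\frac{s+q}{n}+\Big(1\wedge\frac{s}{\sqrt n}\Big)\sqrt{\frac qn}}_{q\text{ responses, no outliers}}\;+\;\underbrace{\varepsilon^2+\frac{\varepsilon s}{\sqrt n}}_{\text{outliers, one response}}\tag{1}$$
up to logarithmic factors. The number of responses and the number of outliers do not interact. For example, let $s=q=n^{3/4}$ and $\varepsilon=n^{-3/8}$, with $p$ polynomial in $n$. There are $n^{3/2}$ unknown nonzero coefficients and $\varepsilon\sqrt q=1$, yet the error tends to zero.

We also account for every term of (1). Two of them are statistical. The other two are thresholds for low-degree polynomial tests, when the design is isotropic and $p\ge s^2$. This is standard evidence of computational hardness, though not a proof of it for all algorithms.

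The relaxation at the center of the method differs from the usual one in a single place: the residual is constrained in operator norm instead of Frobenius norm. Its analysis gives a new way to pass from an augmented RE condition for vectors to a statement about matrices. Section 5 compares the results with earlier work.

## 2 Notations and definitions

We write $\|W\|$, $\|W\|_F$ and $\|W\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry of $W$. For vectors, $\|\cdot\|$ is the Euclidean norm. The $j$-th row of $W$ is $W_j$, and $\|W\|_{2,1}=\sum_j\|W_j\|$. For a set $T$, the matrix $W_T$ is $W$ with the rows outside $T$ set to zero. We say that $W$ is *supported on* $T$ if $W=W_T$, and that it is *$s$-sparse* if it has at most $s$ nonzero rows. We put $\sigma_{\min}(W)=\min_{\|w\|=1}\|Ww\|$.

Let $\psi(x)=x\log(e/x)$ on $[0,1]$. This function is increasing and subadditive, and $\psi(ax)\le a\psi(x)$ for $a\ge1$.

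**Definition 1 (Two-sided augmented RE condition).** A matrix $G\in\mathbb R^{n\times p}$ satisfies $\mathrm{RE}^{\pm}_{s,k}(K)$ if, for all $s$-sparse $b\in\mathbb R^p$ and all $k$-sparse $\theta\in\mathbb R^n$,
$$K^{-1}\|[b;\theta]\|\le\|Gb+\theta\|\le K\|[b;\theta]\|.$$

The lower bound is the augmented RE condition of [25], restricted to sparse vectors. The upper bound is an additional requirement, which [25] does not need.

We use the semidefinite relaxation of sparsity from [9]:
$$\mathcal M=\Big\{M\in\mathbb R^{p\times p}: M\succeq0,\ \operatorname{tr}M\le1,\ \sum_{i,j}|M_{ij}|\le s\Big\},\qquad \|W\|_{\mathcal M}=\max_{M\in\mathcal M}\|M^{1/2}W\|_F .$$
If $m\ge1$ and $b$ is an $ms$-sparse unit vector, then $bb^\top/m\in\mathcal M$. Also, $\mathcal M$ is stable under conjugation by diagonal contractions. The following properties follow directly.

* **(N1)** $\|WW'\|_{\mathcal M}\le\|W\|_{\mathcal M}\|W'\|$ and $\|\operatorname{diag}(v)W\|_{\mathcal M}\le\|v\|_\infty\|W\|_{\mathcal M}$.
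* **(N2)** $\|W\|_{\mathcal M}\le\|W\|$ and $\|W\|_{\mathcal M}\le\sqrt s\max_j\|W_j\|$.
* **(N3)** $\|W\|\le\sqrt m\,\|W\|_{\mathcal M}$ if $W$ is $ms$-sparse and $m\ge1$.

**Definition 2 (Low-degree advantage [18]).** For two laws $\mathbb P,\mathbb Q$ of the data, $\mathrm{Adv}_D(\mathbb P,\mathbb Q)$ is the supremum of $\mathbb E_{\mathbb P}f/(\mathbb E_{\mathbb Q}f^2)^{1/2}$ over nonzero polynomials $f$ of degree at most $D$.

Section 3 gives two examples, Section 4 states the results, and Section 5 discusses them. The deterministic theorem behind them is in Section 6. Section 7 outlines the proofs, which follow the references.

## 3 Motivating examples

**Example 1 (Multi-task regression).** Suppose that $q$ responses depend on the same $s$ covariates through a matrix $B^*$ [20]. A bound on $\|\widehat B-B^*\|$ controls the regression vector $B^*w$ of every unit combination $w$ of the responses, including combinations chosen after seeing the data. It also controls the singular values of $B^*$ and its well-separated singular subspaces. Consistency in Frobenius norm requires $n\gg sq$, so bounds in that norm say nothing for smaller samples. Running a robust method on each response separately gives a bound for each column, and passing from these to the operator norm can lose a factor $\sqrt q$.

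**Example 2 (Robust Lasso with a Frobenius loss).** Consider minimizing $\frac12\|Y-XB-\Theta\|_F^2+\tau\|\Theta\|_{2,1}$ when $X$ is a column of ones and $B^*=0$. A solution is a weighted mean of the responses, with weights that do not increase with the distance to the solution. Spread the clean responses evenly over the points $\pm\sqrt{q-1}\,e_j$, $2\le j\le q$, so that their covariance is at most the identity. Put the outliers at $\sqrt{q-1}\,e_1$.

By symmetry and convexity, some solution has the form $xe_1$ with $0\le x\le\sqrt{q-1}$. The outliers are no farther from it than the clean points, so each receives at least as much weight as a clean point. Hence $x\ge\varepsilon\sqrt{q-1}$ for every $\tau>0$. This is the familiar failure of distance-based estimators in high dimension; see [12].

## 4 Main results

All data matrices are divided by $\sqrt n$.

**Assumption 1 (Contamination model).** Let $n\ge3$, $1\le q\le n$ and $1\le s\le p$. The matrices $\sqrt n\,G\in\mathbb R^{n\times p}$ and $\sqrt n\,\Xi\in\mathbb R^{n\times q}$ are independent, with i.i.d. rows of laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I_q)$, where $\kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p$. The matrix $B^*\in\mathbb R^{p\times q}$ is $s$-sparse. The observed pair $(X,Y)$ agrees with $(G,\,GB^*+\Xi)$ outside a set $O$ of at most $o=\varepsilon n$ rows, where $o$ is an integer. The set $O$ and the rows in it are arbitrary, and may depend on $(G,\Xi,B^*)$.

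The estimators are given $s$, $o$ and $\kappa$. Unless stated otherwise, the constants $c,C,C_1,C_2,C_3$, and those hidden in $\lesssim$, depend only on $\kappa$. Put $\Omega=\Sigma^{-1}$, $\bar\varepsilon=\psi(\varepsilon)$ and $N=\lceil1600\kappa^2\rceil+2$. Define
$$(d,\delta)=\begin{cases}\big(s\log(np),\ s\sqrt{\log(np)/n}\big)&\text{if }s<p,\\[2pt] \big(p+\log n,\ \sqrt{(p+\log n)/n}\big)&\text{if }s=p.\end{cases}$$
The rate $\varphi$ is given by
$$\varphi^2=\frac{d+q}{n}+(1\wedge\delta)\sqrt{\frac qn}+\bar\varepsilon^2+\bar\varepsilon\,\delta .\tag{2}$$
Our conditions on the sample size are
$$d\le cn,\qquad\varepsilon(1+\delta)\le c.\tag{3}$$

The estimator has three steps.

**Step 1 (Screening the design).** Maximize $\sum_i\pi_i$ over $\pi\in[0,1]^n$ subject to
$$\langle X^\top\operatorname{diag}(\pi)X-\Sigma,\,M\rangle\le C_1\delta\qquad\text{for all }M\in\mathcal M\cup\Omega\mathcal M\Omega .\tag{4}$$
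Let $\widetilde X$ be $X$ with every row having $\pi_i<1/2$ set to zero.

**Step 2 (Robust Lasso with a spectral constraint).** Let $k=1+\lfloor C_2\,o(1+\delta)\rfloor$ and
$$\gamma=C_1\sqrt{\frac{q+\log n}{n}},\qquad\nu^2=C_1\Big\{\frac{d+q}n+\psi\Big(\frac{Nk}{n}\Big)\Big\},\qquad\lambda^2=1+\gamma+\nu^2 .$$
Let $(\widetilde B,\widetilde\Theta)$ solve
$$\min_{B,\Theta}\ \frac{\|B\|_{2,1}}{\sqrt s}+\frac{\|\Theta\|_{2,1}}{\sqrt k}\qquad\text{subject to}\qquad\|Y-\widetilde XB-\Theta\|\le\lambda .\tag{5}$$

**Step 3 (Correction).** If $\delta>1$, output $\widehat B=\widetilde B$. Otherwise put
$$\overline B=\widetilde B+\Omega\widetilde X^\top(Y-\widetilde X\widetilde B-\widetilde\Theta).$$
Maximize $\sum_jv_j$ over $v\in[0,1]^p$ subject to $\|\operatorname{diag}(v)\overline B\|_{\mathcal M}\le C_3\varphi$. Output $\widehat B=\overline B_{\{j:\,v_j<1/2\}}$.

Each step is a semidefinite program of polynomial size. Indeed, for symmetric $W$, duality shows that $\max_{M\in\mathcal M}\langle W,M\rangle\le t$ if and only if $W\preceq aI_p+Z$ for some $a\ge0$ and some symmetric $Z$ with $a+s\|Z\|_\infty\le t$. In Step 3 one also takes a Schur complement.

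**Theorem 1 (Known design covariance).** There are constants $c,C,C_1,C_2,C_3$ such that, under Assumption 1 and (3), with probability at least $1-1/n$,
$$\|\widehat B-B^*\|\le C\varphi .$$
The event depends only on $(G,\Xi)$. On it, the bound holds for every $B^*$, every contamination and every choice of solutions in the three steps.

**Corollary 1 (The dense case).** Grant Assumption 1 with $s=p$ and known $\Sigma$. If $p+\log n\le cn$ and $\varepsilon\le c$, then with probability at least $1-1/n$,
$$\|\widehat B-B^*\|\le C\Big\{\sqrt{\frac{p+q+\log n}{n}}+\varepsilon\log\frac e\varepsilon\Big\}.$$

*Proof.* Here $\delta^2=d/n$. Hence $2\delta\sqrt{q/n}\le(d+q)/n$ and $2\bar\varepsilon\delta\le\bar\varepsilon^2+d/n$. ∎

The first two steps can be run without knowing $\Sigma$.

**Theorem 2 (Unknown design covariance).** Grant Assumption 1. Each statement below holds with probability at least $1-1/n$.

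(i) Assume (3), and replace (4) by $\langle X^\top\operatorname{diag}(\pi)X,M\rangle\le\kappa+C_1\delta$ for all $M\in\mathcal M$. Then
$$\|\widetilde B-B^*\|^2\le C\Big\{\frac dn+\sqrt{\frac{q+\log n}{n}}+\bar\varepsilon(1+\delta)\Big\}.\tag{6}$$
If $\delta\ge1$, the right side is at most a constant times $\varphi^2$.

(ii) Suppose that the design is clean, $X=G$, and assume only $d\le cn$ and $\varepsilon\le c$. Run Step 2 with $\widetilde X=X$ and $k=o+1$. Then (6) holds with $\bar\varepsilon$ in place of $\bar\varepsilon(1+\delta)$.

We turn to optimality. No estimator improves on the order $(s+q)/n+\varepsilon^2$. The terms $s/n$ and $\varepsilon^2$ are already needed when $B^*$ has one nonzero column [15, 23]. The term $q/n$ is needed when $B^*$ has one nonzero row in a known position, which is a Gaussian mean problem. Without a computational constraint, these are the only terms, up to logarithms.

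**Proposition 1 (Exhaustive search).** Grant Assumption 1 with $d\le cn$ and $\varepsilon\le c$. There is an estimator $B'$, not claimed to be tractable, such that $\|B'-B^*\|^2\le C\{(d+q)/n+\bar\varepsilon^2\}$ with probability at least $1-1/n$.

The next theorem concerns the remaining terms.

**Theorem 3 (Low-degree lower bounds).** There is an absolute constant $c>0$ with the following property. Let $\Sigma=I_p$, $p\ge s^2$, $D\ge2$, $\varepsilon\le1/2$ and $\rho>0$. Assume one of the following conditions.

(a) *No outliers:* $\displaystyle\rho^2\le\frac{c}{\sqrt D}\Big(1\wedge\frac s{\sqrt n}\Big)\sqrt{\frac qn}$.

(b) *Outliers in the design only:* $\varepsilon\ge n^{-1/2}$ and $\displaystyle\frac{\rho^2}{1+\rho^2}\le\frac cD\,\frac{\varepsilon s}{\sqrt n}$.

(c) *Outliers in the responses only:* $\displaystyle\rho^2\le c\Big(\varepsilon\wedge\frac{s\sqrt q}{nD^{3/2}}\Big)$.

Then there are laws $\mathbb P,\mathbb Q$ with $\mathrm{Adv}_D(\mathbb P,\mathbb Q)\le2$, as follows. Under $\mathbb P$, the matrix $B^*$ is random, $s$-sparse and of rank one, with $\|B^*\|=\rho$. Given $B^*$, the observations are altered independently, in the indicated way, each with probability at most $\varepsilon/2$. Under $\mathbb Q$, the design is clean and independent of the responses. In (a) and (c), $\mathbb Q$ is the clean model with $B^*=0$.

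Under $\mathbb P$, at most $\varepsilon n$ rows are altered except with probability $e^{-\varepsilon n/6}$, and none are altered in case (a). A bounded advantage excludes polynomials whose means under $\mathbb P$ and $\mathbb Q$ differ by many standard deviations. For polylogarithmic $D$, this is the usual evidence that no polynomial-time test has vanishing errors [18].

An estimator with error below $\rho/2$ would give such a test. In (a) and (c), one compares $\|\widehat B\|$ with $\rho/2$. In (b), the signal lies in the first column. Let $\widehat b$ be the first column of $\widehat B$, and average $\operatorname{sign}(y_1\langle x,\widehat b\rangle)$ over a second sample of size $n$. With $\varrho=\rho/\sqrt{1+\rho^2}$, this average has mean $0$ under $\mathbb Q$ and at least $3\varrho/8-\varepsilon/2$ under $\mathbb P$. The test therefore succeeds in the range of interest, $\varrho\gg\varepsilon\ge n^{-1/2}$.

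Parts (a) and (b) match the second and fourth terms of (2) up to logarithms. When $\varepsilon<n^{-1/2}$, the quantity $\varepsilon s/\sqrt n$ is below $s/n$ anyway. Part (b) also explains the second condition in (3): if $\varepsilon\ge n^{-1/2}$ and $\varepsilon s\ge D\sqrt n/c$, it applies to arbitrarily large $\rho$.

## 5 Consequences in robust estimation

### 5.1 Corrupted designs

For one response, robust sparse regression with a corrupted design was studied in [1, 7, 19], and the dense case in [13, 22]. The threshold in Theorem 3(b) is the one that Brennan and Bresler [5] obtained from a variant of the planted clique conjecture. Its construction follows the moment-matching idea of [13]. We claim no novelty for the rate at $q=1$. The content of Theorem 1 is that the terms in $\varepsilon$ remain the same for every $q\le n$.

Step 1 carries out the preprocessing suggested in [25], with a method taken from [1, 12]; see [22] for screening followed by a convex estimator. By (11) below, it leaves a corruption whose squared norm on sparse vectors is of order at most $\bar\varepsilon+\delta$. This is small when $\varepsilon$ is small and $n\gg s^2\log(np)$. For smaller samples it can be large, and a smallness condition like that of [25] is not available. Program (5) still works, because it tolerates a squared norm of order $1/\varepsilon$.

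### 5.2 Many responses

The group Lasso has squared Frobenius error of order $s(q+\log p)/n$ on clean data; see [20]. The analyses of penalized robust estimators in [2, 24] also estimate the corruption matrix, and their bounds grow with its number of nonzero entries. Multivariate regression depth has a contamination term $\varepsilon^2$ in squared Frobenius norm [15], but no polynomial-time algorithm for it is known. We are not aware of an earlier determination of the rate (1), or of a tractable estimator with the guarantee of Corollary 1. The barrier in Theorem 3(a) is related to the one for sparse canonical correlation analysis [16].

Theorem 3(c) exhibits an effect that is absent for one response. With a clean design and $q=1$, outliers add only $\varepsilon^2$ to the squared error, up to logarithms [8]. With a clean design and $s\sqrt q\ge D^{3/2}\varepsilon n$, low-degree tests already fail at squared signal size of order $\varepsilon$. In that range, the term $\bar\varepsilon$ of Theorem 2(ii) is matched up to its logarithm.

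Some restrictions remain. The noise covariance must be known, since it determines $\lambda$. Sparsity is by rows, whereas [2, 25] use entrywise sparsity. We have not optimized the logarithms, and Theorem 3 does not cover $s<p<s^2$.

## 6 General version of the main theorems

Theorems 1 and 2 rest on the following deterministic statement. It assumes nothing about $q$ or about the size of $B^*$ and $\Theta^*$.

**Theorem 4.** Let $s,k\ge1$ be integers, $K\ge1$, $\nu>0$, and let $N\ge100K^4+2$ be an integer. Suppose that
$$Y=\widetilde XB^*+\Theta^*+\Xi,\qquad\widetilde X=G+E,$$
where $B^*$ is supported on a set $S$ with $|S|\le s$, and $E,\Theta^*$ are supported on a set $O$ with $|O|\le k$. Assume:

1. $G$ satisfies $\mathrm{RE}^\pm_{Ns,Nk}(K)$;
2. $|O|\,\|Eb\|^2\le k\|b\|^2$ for all $Ns$-sparse $b$;
3. $\|\Xi^\top(Gb+\theta)\|\le\nu\|Gb+\theta\|$ for all $Ns$-sparse $b$ and $Nk$-sparse $\theta$;
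4. $\lambda\ge(\|\Xi\|^2+\nu^2)^{1/2}$.

Then there are sets $\widetilde S\supset S$ and $\widetilde O\supset O$, with $|\widetilde S|\le Ns$ and $|\widetilde O|\le Nk$, on which $\widetilde B$ and $\widetilde\Theta$ are supported for every solution of (5). Moreover, the matrices
$$\Delta=\widetilde B-B^*,\qquad\Gamma=\widetilde\Theta-\Theta^*+E\Delta$$
satisfy
$$\|G\Delta+\Gamma\|\le\eta,\qquad\|\Delta\|\vee\|\Gamma\|\le K\eta,\qquad\text{where }\eta=2\nu+\sqrt{\lambda^2-\sigma_{\min}^2(\Xi)}.\tag{7}$$

Condition 3 holds for any $\nu\ge\|\Xi\|$, so arbitrary noise gives an error of order $K\|\Xi\|$ when $\lambda$ is tuned accordingly. Gaussian noise with $q\ll n$ has a narrow spectrum and a small $\nu$, and then $\eta$ is much smaller than $\|\Xi\|$.

## 7 Outline of the proofs

### 7.1 Sparsity of the solutions

The usual analysis compares the penalty at the solution with the penalty at the truth. It places the error in a cone defined by $\|\cdot\|_{2,1}$, and the RE condition then bounds its Frobenius norm. We instead prove that the error is exactly sparse. The RE condition for vectors then applies to every combination of its columns, which gives the operator norm.

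To count the nonzero rows, we examine the optimality conditions along each right singular vector of the residual. In this basis the multiplier of the spectral constraint is diagonal. It is nonzero only in directions where the residual is longer than the noise. Also, a row wrongly included in the solution is a nonnegative multiple of the corresponding row of the dual variable. It therefore contributes with a favorable sign *in each direction separately*.

These facts bound the dual variable in each direction by its restriction to the true support. We square and sum over the directions. Only the true support remains on the right side, so $q$ does not appear. Counting selected variables through sparse eigenvalues, and working first on small supports, are ideas from the scalar Lasso [3, 26]. Spectral constraints on residuals are central to robust mean estimation [11, 12], where they are imposed on reweighted data and are not jointly convex in the weights and the mean.

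### 7.2 Further details

Step 3 begins with the one-step correction of the debiased Lasso; see [17]. After the correction, the outliers enter only through products of a design factor and a residual factor. We bound the first in $\|\cdot\|_{\mathcal M}$ and the second in operator norm. A bound on the product in $\|\cdot\|_{\mathcal M}$ can be exploited by a convex program, as in the use of semidefinite certificates for perturbed sparse PCA [14]. The lower bounds are Hermite expansions.

## 8 Proofs

### 8.1 Sparsity of the solutions: proof of Theorem 4

Put $A=[\widetilde X,\,I_n]$, $V=[B;\Theta]$ and $V^*=[B^*;\Theta^*]$. The rows of $V$ are indexed by the disjoint union of $[p]$ and $[n]$. Give them the weights $\omega_j=s^{-1/2}$ on $[p]$ and $\omega_j=k^{-1/2}$ on $[n]$, and set
$$P(V)=\sum_j\omega_j\|V_j\|,\qquad\mu(T)=\sum_{j\in T}\omega_j^2 .$$
Let $T^*=S\sqcup O$, so that $\mu(T^*)\le2$. A set with $\mu(T)\le N$ has at most $Ns$ elements in $[p]$ and at most $Nk$ in $[n]$. Call $T$ *admissible* if $T\supset T^*$ and $\mu(T)\le N$.

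We first smooth the constraint. Let $\Pi$ be the Frobenius projection onto $\{R:\|R\|\le\lambda\}$. It replaces each singular value by its minimum with $\lambda$. For $\alpha>0$ and $R=Y-AV$, define
$$f_\alpha(V)=\frac{\|R-\Pi R\|_F^2}{2\alpha}+P(V),\qquad H=\frac1\alpha A^\top(R-\Pi R).$$
The first term of $f_\alpha$ is convex and differentiable, with gradient $-H$. Hence, if $V$ minimizes $f_\alpha$ among the matrices supported on $T$, then
$$\|H_j\|\le\omega_j\quad(j\in T),\qquad H_j=\omega_jV_j/\|V_j\|\quad\text{whenever }V_j\ne0.\tag{8}$$

**Lemma 1 (A bound on the dual variable).** Let $V$ minimize $f_\alpha$ among the matrices supported on an admissible set $T$. Then $\|H_J\|_F\le9K^2$ for every $J$ with $\mu(J)\le N$, whether or not $J\subset T$.

*Proof.* Let $L$ be the maximum of $\|Eb\|^2$ over $Ns$-sparse unit vectors. Condition 2 gives $L|O|\le k$.

Fix an orthonormal eigenbasis of $R^\top R$, and let $w$ belong to it. Write $r=Rw$, $\xi=\Xi w$ and $h=Hw$. Then $h=mA^\top r$, where $m=\alpha^{-1}(1-\lambda/\|r\|)$ if $\|r\|>\lambda$, and $m=0$ otherwise. In particular, the last $n$ coordinates of $h$ form the vector $mr$. Put
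$$a(w)=\|h_{T^*}\|+\sqrt L\,\|h_O\|.$$
We claim that
$$\|h_J\|\le(2+\sqrt2)K^2a(w).\tag{9}$$
This is trivial if $m=0$, so assume $m>0$.

Write $(V-V^*)w=[b;\theta]$ and $\theta'=\theta+Eb$. Since $O\subset T$, the vector $[b;\theta']$ is supported on $T$. We have $\xi-r=A[b;\theta]=Gb+\theta'$. With $t=\|\xi-r\|$, condition 1 gives $\|[b;\theta']\|\le Kt$.

For $j\notin T^*$, the $j$-th row of $V-V^*$ is $V_j$. By (8) it is a nonnegative multiple of $H_j$. So the $j$-th coordinates of $h$ and $[b;\theta]$ have a nonnegative product. Dropping these coordinates, we get
$$m\langle r,\xi-r\rangle=\langle h,[b;\theta]\rangle\ge\langle h_{T^*},[b;\theta']\rangle-\langle h_O,[0;Eb]\rangle\ge-Kt\,a(w).$$
Since $\|r\|>\lambda$, condition 4 gives
$$2\langle r,r-\xi\rangle=t^2+\|r\|^2-\|\xi\|^2\ge t^2+\nu^2 .$$
Thus $m(t^2+\nu^2)\le2Kt\,a(w)$. The elementary inequality $2t(t+\nu)\le(1+\sqrt2)(t^2+\nu^2)$ now yields
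$$m(t+\nu)\le(1+\sqrt2)K\,a(w).$$

Let $[b_0;\theta_0]$ be a unit vector supported on $J$. Write $r=\xi+(r-\xi)$ and use conditions 1 and 3 to obtain
$$\langle h,[b_0;\theta_0]\rangle=m\langle r,Gb_0+\theta_0\rangle+\langle mr,Eb_0\rangle\le Km(\nu+t)+\sqrt L\,\|h_O\|.$$
The right side is at most $\{(1+\sqrt2)K^2+1\}a(w)$. This proves (9).

Finally, sum over the basis. By Minkowski's inequality and (8),
$$\Big(\sum_wa(w)^2\Big)^{1/2}\le\|H_{T^*}\|_F+\sqrt L\,\|H_O\|_F\le\sqrt{\mu(T^*)}+\sqrt{L|O|/k}\le\sqrt2+1 .$$
Hence $\|H_J\|_F\le(2+\sqrt2)(1+\sqrt2)K^2\le9K^2$. ∎

*Proof of Theorem 4.* Let $V_\alpha$ minimize $f_\alpha$ among all matrices supported on some admissible set. It exists because $f_\alpha$ is coercive and there are finitely many such sets. With the corresponding $H$, put
$$J=\{j:\|H_j\|>0.9\,\omega_j\}.$$
By Lemma 1, every $J'\subset J$ with $\mu(J')\le N$ has $\mu(J')\le100K^4$. Suppose that $\mu(J)>100K^4$. As $\omega_j^2\le1$, some $J'\subset J$ would have $100K^4<\mu(J')\le100K^4+1\le N$, which is impossible. So $T_\alpha=J\cup T^*$ is admissible.

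By (8), $V_\alpha$ is supported on $J$. It therefore minimizes $f_\alpha$ among the matrices supported on $T_\alpha$. Applying (8) with this set gives $\|H_j\|\le\omega_j$ on $T_\alpha$. Outside $T_\alpha$ we have $\|H_j\|\le0.9\,\omega_j$ by definition.

Let $V'$ be feasible for (5); the matrix $V^*$ is one such point. The first term of $f_\alpha$ vanishes at $V'$. Its convexity and the identity $\langle H,V_\alpha\rangle=P(V_\alpha)$ give
$$f_\alpha(V_\alpha)\le\langle H,V'\rangle\le P(V')-0.1\,P(V'_{T_\alpha^c}).$$
In particular, $f_\alpha(V_\alpha)\le P(V^*)$. Thus the $V_\alpha$ are bounded, and their limit points as $\alpha\to0$ are feasible for (5).

Take a sequence $\alpha\to0$ along which $V_\alpha$ converges and $T_\alpha$ equals a fixed set $T$. Along it, $\liminf f_\alpha(V_\alpha)\ge P_{\min}$, the optimal value of (5). Hence every feasible $V'$ satisfies
$$P(V'_{T^c})\le10\,\{P(V')-P_{\min}\}.\tag{10}$$
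So every solution is supported on $T$, which we write as $\widetilde S\sqcup\widetilde O$.

For (7), let $w$ be any unit vector and $z=(G\Delta+\Gamma)w$. The vectors $\Delta w$ and $\Gamma w$ are supported on $\widetilde S$ and $\widetilde O$. Feasibility and condition 3 give
$$\lambda^2\ge\|\Xi w-z\|^2\ge\sigma_{\min}^2(\Xi)-2\nu\|z\|+\|z\|^2 .$$
Hence $\|z\|\le\eta$, and condition 1 gives $\|[\Delta w;\Gamma w]\|\le K\eta$. ∎

Inequality (10) also shows that (5) need not be solved exactly. For a nearly optimal feasible point, the rows outside $T$ are small in proportion to the optimality gap. The proof of (7) applies to the remaining rows with a slightly larger $\lambda$.

### 8.2 Gaussian bounds

When $d\le n$, the definitions of $d$ and $\delta$ give
$$\log n\le d,\qquad d/n\le\delta,\qquad\delta\sqrt{\log n/n}\le d/n .$$
We use these relations freely. The next lemma is proved in the Appendix, and it fixes the constant $C_1$.

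**Lemma 2.** Grant Assumption 1 with $d\le n$. With probability at least $1-1/n$, the bounds below hold for all $T\subset[n]$, all $\theta$ supported on $T$, all $Ns$-sparse vectors $b$ and matrices $\Delta$, and all $M\in\mathcal M\cup\Omega\mathcal M\Omega$. Here $\psi_T=\psi(|T|/n)$.

* **(G1)** $\big|\|Gb\|-\|\Sigma^{1/2}b\|\big|\le C_1\sqrt{d/n}\,\|b\|$ and $\|G_Tb\|^2\le C_1(d/n+\psi_T)\|b\|^2$.
* **(G2)** $\|\Xi^\top(Gb+\theta)\|^2\le C_1\{(d+q)/n+\psi_T\}\|Gb+\theta\|^2$ and $\|\Xi^\top\Xi-I_q\|\le\gamma$.
* **(G3)** $|\langle G^\top G-\Sigma,M\rangle|\le C_1\delta$ and $\|(I_p-\Omega G^\top G)\Delta\|_{\mathcal M}\le C_1\delta\|\Delta\|$.
* **(G4)** $\langle G_T^\top G_T,M\rangle\le C_1(\psi_T+\delta)$.
* **(G5)** $\|\Omega G^\top\Xi\|_{\mathcal M}^2\le C_1\{(d+q)/n+\delta\sqrt{q/n}\}$.

We work on this event in Sections 8.3 to 8.5.

If $d/n$ and $k/n$ are small enough, then $G$ satisfies $\mathrm{RE}^\pm_{Ns,Nk}(K)$ with $K=2\sqrt\kappa$. Indeed, let $\beta=\|\Sigma^{1/2}b\|$. By (G1), $\frac34\beta\le\|Gb\|\le\frac54\beta$, and $|\langle Gb,\theta\rangle|\le\frac14\beta\|\theta\|$ for $Nk$-sparse $\theta$. Therefore
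$$\tfrac14(\beta^2+\|\theta\|^2)\le\|Gb+\theta\|^2\le4(\beta^2+\|\theta\|^2).$$
Our choice of $N$ satisfies $N\ge100K^4+2$.

### 8.3 The first two steps: proof of Theorem 2

*Screening.* We treat both versions of Step 1, since Theorem 1 needs the first. By (G3), the indicator of $O^c$ is feasible in both. Hence $\sum_i(1-\pi_i)\le o$, and at most $2o$ rows are set to zero. Let $O_1$ be the union of these rows with $O$, so that $|O_1|\le3o$. The matrices
$$E=\widetilde X-G,\qquad\Theta^*=Y-\widetilde XB^*-\Xi$$
are supported on $O_1$.

Suppose that Step 1 uses (4). Let $x_i,g_i$ be the rows of $X,G$, written as columns, and let $M\in\mathcal M\cup\Omega\mathcal M\Omega$. By (4) and (G3),
$$\sum_{i\in O}\pi_ix_i^\top Mx_i\le2C_1\delta+\sum_{i=1}^n(1-\pi_i\mathbf 1_{i\notin O})\,g_i^\top Mg_i .$$
The coefficients in the last sum lie in $[0,1]$ and add up to at most $2o$. That sum is therefore at most $\max_{|T|\le2o}\langle G_T^\top G_T,M\rangle$, which is $\lesssim\bar\varepsilon+\delta$ by (G4).

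Now $E=\widetilde X_{O_1}-G_{O_1}$, and each nonzero row of $\widetilde X_{O_1}$ is an $x_i$ with $i\in O$ and $\pi_i\ge1/2$. Using (G4) once more, we get
$$\langle E^\top E,M\rangle\lesssim\bar\varepsilon+\delta\qquad\text{for all }M\in\mathcal M\cup\Omega\mathcal M\Omega.\tag{11}$$

Suppose instead that Step 1 is modified as in Theorem 2(i). For $M\in\mathcal M$ we then have
$$\langle E^\top E,M\rangle\le2\langle\widetilde X^\top\widetilde X,M\rangle+2\langle G^\top G,M\rangle\le6(\kappa+C_1\delta).$$

In both cases, $\|Eb\|^2\lesssim(1+\delta)\|b\|^2$ for $Ns$-sparse $b$, with a constant that does not depend on $C_2$.

*The program (5).* Choose $C_2$ so large that $|O_1|\le k$ and condition 2 of Theorem 4 holds for the set $O_1$. Then choose $c$ in (3) so small that $d/n$ and $k/n$ are as small as Section 8.2 requires. This gives condition 1. Conditions 3 and 4 follow from (G2) and the definitions of $\nu$ and $\lambda$. So Theorem 4 applies.

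By (G2), $\lambda^2-\sigma_{\min}^2(\Xi)\le2\gamma+\nu^2$. Moreover,
$$\psi(Nk/n)\lesssim\psi(1/n)+(1+\delta)\bar\varepsilon\lesssim d/n+(1+\delta)\bar\varepsilon .$$
Since $q/n\le\sqrt{q/n}$, we conclude that
$$\eta^2\lesssim\gamma+\nu^2\lesssim\frac dn+\sqrt{\frac{q+\log n}{n}}+\bar\varepsilon(1+\delta).\tag{12}$$
With (7), this proves (6) for both versions of Step 1. If $\delta\ge1$, then $\sqrt{\log n/n}\le d/n$, and so $\eta^2\lesssim\varphi^2$. This proves Theorem 2(i), and also Theorem 1 when $\delta>1$.

For Theorem 2(ii), apply Theorem 4 with $E=0$, the set $O$ and $k=o+1$. In this case $\psi(Nk/n)\lesssim d/n+\bar\varepsilon$. ∎

### 8.4 The correction step: proof of Theorem 1

It remains to treat $\delta\le1$. Let $\Delta,\Gamma$ be as in Theorem 4, and put
$$R=Y-\widetilde X\widetilde B-\widetilde\Theta=\Xi-G\Delta-\Gamma .$$
Since $\widetilde X=G+E$,
$$\overline B-B^*=\Omega G^\top\Xi+(I_p-\Omega G^\top G)\Delta-\Omega G_{\widetilde O}^\top\Gamma+\Omega E^\top R_{O_1}.$$
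We bound the four terms in $\|\cdot\|_{\mathcal M}$.

* The first is $\lesssim\varphi$ by (G5).
* The second is $\lesssim\delta\eta\le\sqrt\delta\,\eta$ by (G3) and (7).
* For the third, $|\widetilde O|\le Nk$ and (G4) give $\|\Omega G_{\widetilde O}^\top\|_{\mathcal M}^2\lesssim\bar\varepsilon+\delta$. By (N1) and (7), the term is $\lesssim\sqrt{\bar\varepsilon+\delta}\,\eta$.
* For the fourth, (11) gives $\|\Omega E^\top\|_{\mathcal M}^2\lesssim\bar\varepsilon+\delta$. Condition 3 of Theorem 4 with $b=0$ gives $\|\Xi_{O_1}\|\le\nu$, so $\|R_{O_1}\|\le\nu+\eta\le2\eta$. The term is again $\lesssim\sqrt{\bar\varepsilon+\delta}\,\eta$.

By (12) and $\delta\le1$,
$$(\bar\varepsilon+\delta)\eta^2\lesssim\frac dn+\bar\varepsilon\sqrt{\frac{q+\log n}n}+\delta\sqrt{\frac qn}+\delta\sqrt{\frac{\log n}n}+\bar\varepsilon^2+\bar\varepsilon\delta\lesssim\varphi^2 .$$
In the last step, the second summand is at most $\bar\varepsilon^2+(d+q)/n$ and the fourth is at most $d/n$. Thus $\|\overline B-B^*\|_{\mathcal M}\le C_3\varphi$ for a suitable $C_3$.

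Let $S$ be the support of $B^*$. By (N1), the indicator of $S^c$ is feasible in Step 3. Hence $\sum_j(1-v_j)\le s$, and $\widehat B$ is $2s$-sparse. Let $v'_j=1/v_j$ if $v_j\ge1/2$, and $v'_j=0$ otherwise. Then $\overline B-\widehat B=\operatorname{diag}(v')\operatorname{diag}(v)\overline B$, so (N1) gives $\|\overline B-\widehat B\|_{\mathcal M}\le2C_3\varphi$.

It follows that $\|\widehat B-B^*\|_{\mathcal M}\le3C_3\varphi$. The matrix $\widehat B-B^*$ is $3s$-sparse, and (N3) yields $\|\widehat B-B^*\|\le3\sqrt3\,C_3\varphi$. ∎

### 8.5 Proof of Proposition 1

Let $\varphi_0=C\{\sqrt{(d+q)/n}+\bar\varepsilon\}$. Call a pair $(G',\Xi')$ *regular* if, for all $2s$-sparse $b$ and all $|T|\le2o$,
$$\|G'_{T^c}b\|\ge\|b\|/K,\qquad\|\Xi'^\top G'_{T^c}b\|\le\varphi_0\|b\|.$$
The true pair is regular when $C$ is large. The first inequality is the RE condition with $k=o+1$ and $\theta=-G_Tb$. For the second, write $G_{T^c}b=Gb-G_Tb$. Apply (G2) to $Gb$, with the empty set of rows, and to $\theta=G_Tb$. Then use (G1).

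Let $B'$ be any $s$-sparse matrix for which, for some regular pair, $(G',G'B'+\Xi')$ agrees with the data outside at most $o$ rows. Let $T$ be the union of these rows with $O$. Outside $T$ we have $G'=G$ and $G(B'-B^*)=\Xi-\Xi'$. For a unit vector $w$ and $b=(B'-B^*)w$,
$$K^{-2}\|b\|^2\le\|G_{T^c}b\|^2=w^\top\big(\Xi^\top G_{T^c}b-\Xi'^\top G'_{T^c}b\big)\le2\varphi_0\|b\|.$$
Hence $\|B'-B^*\|\le2K^2\varphi_0$. ∎

### 8.6 Lower bounds: proof of Theorem 3

In this section we undo the normalization by $\sqrt n$, and all constants are absolute.

Take $s$ disjoint blocks of $s$ coordinates in $[p]$. Let $u$ have one nonzero entry in each block, at a uniform position and equal to $\pm s^{-1/2}$ with a uniform sign, all independently. Let $w$ be uniform on $\{\pm q^{-1/2}\}^q$. Let $u',w'$ be independent copies.

The variable $s\langle u,u'\rangle$ is a sum of $s$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/s$. So $\mathbb E\cosh(s\langle u,u'\rangle)\le e^{\cosh1-1}<2$. Its $j$-th moment is therefore at most $j!$ for even $j$, and it is zero for odd $j$. With Khintchine's inequality, this gives
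$$0\le\mathbb E\langle u,u'\rangle^j\le(j/s)^j,\qquad0\le\mathbb E\langle w,w'\rangle^j\le(j/q)^{j/2}\qquad(j\ge1).\tag{13}$$

We write $\mathrm{He}_j$ for the monic Hermite polynomials. For standard Gaussian $x$ and fixed unit vectors $u,u'$,
$$\mathbb E[\mathrm{He}_j(\langle u,x\rangle)\,\mathrm{He}_l(\langle u',x\rangle)]=\mathbf 1_{j=l}\;j!\,\langle u,u'\rangle^j .\tag{14}$$
The advantage is the $L^2(\mathbb Q)$ norm of the projection of the likelihood ratio onto the polynomials of degree at most $D$. It can only increase if we restrict the degree in one of $X,Y$ and allow arbitrary dependence on the other.

*Case (a).* Take $B^*=\rho uw^\top$. Given $X$, the matrix $Y$ is a random mean plus standard Gaussian noise. For such a model with mean $Z$ and an independent copy $Z'$, the squared advantage is $\sum_{j\le D}\mathbb E\langle Z,Z'\rangle^j/j!$ [18]. Averaging over $X$, we get
$$\mathrm{Adv}_D^2\le\sum_{j\le D}\frac{\rho^{2j}}{j!}\,\mathbb E\langle Xu,Xu'\rangle^j\;\mathbb E\langle w,w'\rangle^j .$$
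Only even $j$ contribute.

Given $u,u'$, the variable $\langle Xu,Xu'\rangle-n\langle u,u'\rangle$ is a sum of $n$ independent centered subexponential variables. Its $L^j$ norm is at most $Cj\sqrt n$. By (13), the $L^j$ norm of $\langle Xu,Xu'\rangle$ is at most $Cjn/(s\wedge\sqrt n)$. Since $j!\ge(j/e)^j$, the $j$-th term is at most
$$\Big(\frac{C\rho^2n\sqrt D}{\sqrt q\,(s\wedge\sqrt n)}\Big)^j\le2^{-j}$$
for small $c$. Hence $\mathrm{Adv}_D^2\le2$.

*Case (b).* Take $B^*=\rho ue_1^\top$, and put $\varrho=\rho/\sqrt{1+\rho^2}$ and $\varepsilon_0=\varepsilon/2$. Generate each row as follows. Draw independent standard Gaussians $\bar y,g$, and an independent variable $\zeta$ with
$$\Pr(\zeta=\varrho)=1-\varepsilon_0,\qquad\Pr\big(\zeta=-\varrho(1-\varepsilon_0)/\varepsilon_0\big)=\varepsilon_0 .$$
Set $y_1=\sqrt{1+\rho^2}\,\bar y$ and $\langle u,x\rangle=\zeta\bar y+\sqrt{1-\varrho^2}\,g$. The other responses, and the part of $x$ orthogonal to $u$, are independent standard Gaussians.

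When $\zeta=\varrho$, this is the clean model. The other value of $\zeta$ alters only $x$. Under $\mathbb Q$, let $Y$ have the same law, and let $X$ be an independent standard Gaussian matrix.

The generating function of the Hermite polynomials gives
$$c_j(\bar y):=\mathbb E[\mathrm{He}_j(\langle u,x\rangle)\mid\bar y]=\mathbb E[(\zeta\bar y+\mathrm i\varrho g)^j\mid\bar y].$$
Put $a_j=\mathbb E\,c_j(\bar y)^2/j!$. Then $a_0=1$, and $a_1=0$ because $\mathbb E\zeta=0$. For $j\ge2$, separating the two values of $\zeta$ gives
$$|c_j(\bar y)|\le2\varepsilon_0(\varrho/\varepsilon_0)^j\,\mathbb E\big[|\bar y+\mathrm ig|^j\mid\bar y\big].$$
As $\mathbb E(\bar y^2+g^2)^j=2^jj!$, we obtain $a_j\le4\varepsilon_0^2(2\varrho^2/\varepsilon_0^2)^j$.

Given $u$ and $\bar y$, the likelihood ratio of one row is $\sum_jc_j(\bar y)\mathrm{He}_j(\langle u,x\rangle)/j!$. By (14) and (13),
$$\mathrm{Adv}_D^2\le\sum_{j_1+\dots+j_n\le D}a_{j_1}\cdots a_{j_n}\,\mathbb E\langle u,u'\rangle^{j_1+\dots+j_n}\le\Big(1+4\varepsilon_0^2\sum_{j\ge2}z^j\Big)^n,\qquad z=\frac{2\varrho^2D}{\varepsilon_0^2s}.$$
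The hypotheses give $z\le4c/(\varepsilon_0\sqrt n)\le8c$. For $c\le1/16$ we have $z\le1/2$, and so
$$\mathrm{Adv}_D^2\le\exp(8n\varepsilon_0^2z^2)\le e^{128c^2}\le2 .$$

*Case (c).* Take $B^*=\rho uw^\top$. The density of $\mathcal N(0,1)$ is at least $\sqrt{1-\rho^2}$ times that of $\mathcal N(0,1-\rho^2)$. These laws are therefore at total variation distance at most $\rho^2\le\varepsilon/2$. By altering each response with at most this probability, the adversary makes the noise along $w$ have law $\mathcal N(0,1-\rho^2)$.

Each row $(x,y)$ is then Gaussian, with identity marginal covariances and cross-covariance $\rho uw^\top$. By Mehler's formula, its likelihood ratio is
$$\sum_j\frac{\rho^j}{j!}\,\mathrm{He}_j(\langle u,x\rangle)\,\mathrm{He}_j(\langle w,y\rangle).$$
Expanding the product over the rows as in (b), and using (14) and (13), gives
$$\mathrm{Adv}_D^2\le\Big(\sum_{j\ge0}\Big(\frac{\rho^2D^{3/2}}{s\sqrt q}\Big)^j\Big)^n\le(1-c/n)^{-n}\le2$$
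for $c\le1/2$. ∎

## 9 Appendix

*Proof of Lemma 2.* It suffices to prove each bound with failure probability at most $1/(10n)$.

*(G1) and (G2).* Let $Z$ be a standard Gaussian $m_1\times m_2$ matrix. By [10], with probability at least $1-2e^{-x^2/2}$,
$$\big|\|Zv\|-\sqrt{m_1}\big|\le\sqrt{m_2}+x\qquad\text{for all unit }v.\tag{15}$$
The $Ns$-sparse vectors lie in at most $e^{Nd}$ subspaces, each of dimension at most $Nd$. There are at most $e^{n\psi(m/n)}$ sets $T$ of size $m$, and $m\le n\psi(m/n)$. We may therefore take a union bound over all the subspaces and all $T$, using $x^2=C(d+n\psi_T)$.

For (G1), apply (15) to $\sqrt n\,G\Sigma^{-1/2}$, and to its rows in $T$, restricted to the image of each subspace under $\Sigma^{1/2}$.

For the first bound in (G2), condition on $G$. For a fixed subspace and a fixed $T$, the vectors $Gb+\theta$ form a space of dimension at most $Nd+|T|$. Apply (15) to the restriction of $\sqrt n\,\Xi^\top$ to this space. The second bound in (G2) follows from (15) for $\sqrt n\,\Xi$, since $q\le n$.

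*(G3).* Suppose that $s<p$. For $Q,Q'\in\{I_p,\Omega\}$, each entry of $Q(G^\top G-\Sigma)Q'$ is an average of $n$ independent centered products of two Gaussians with variances at most $\kappa$. Bernstein's inequality [4] and a union bound show that all entries are $\lesssim\sqrt{\log(np)/n}=\delta/s$ in absolute value. This gives the first bound.

Each row of $(I_p-\Omega G^\top G)\Delta$ then has norm $\lesssim\sqrt{Ns}\,(\delta/s)\|\Delta\|$, and (N2) gives the second bound. If $s=p$, both bounds follow from $\|G^\top G-\Sigma\|\lesssim\delta$, which is a consequence of (15).

*(G4) and (G5).* Let $Z$ have $m$ i.i.d. rows of law $\mathcal N(0,\Lambda)$, with $\Lambda\in\{\Sigma,\Omega\}$. If $s<p$, then
$$\|Z^\top\|_{\mathcal M}^2\le\kappa m+s\|Z^\top Z-m\Lambda\|_\infty .$$
By Bernstein's inequality, the expectation of the right side is $\lesssim m+s\sqrt{m\log(np)}+s\log(np)$. If $s=p$, then $\mathbb E\|Z^\top\|_{\mathcal M}^2\le\mathbb E\|Z\|^2\lesssim m+p$.

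By (N2), $\|Z^\top\|_{\mathcal M}$ is a $\sqrt\kappa$-Lipschitz function of the standard Gaussian matrix $Z\Lambda^{-1/2}$. Gaussian concentration [4] gives in both cases, with probability at least $1-e^{-x}$,
$$\|Z^\top\|_{\mathcal M}^2\lesssim m+\delta\sqrt{mn}+d+x.\tag{16}$$

For (G4), apply (16) to the rows in $T$ of $\sqrt n\,G$ and of $\sqrt n\,G\Omega$, with $x=n\psi_T+C\log n$. Take a union bound over $T$, and use $d\le n\delta$.

For (G5), condition on $\Xi$ and write $\Xi=UW$, where $U\in\mathbb R^{n\times q}$ has orthonormal columns. By (G2), $\|W\|=\|\Xi\|\lesssim1$. The matrix $Z=\sqrt n\,U^\top G\Omega$ has $q$ i.i.d. rows of law $\mathcal N(0,\Omega)$, and $\Omega G^\top\Xi=Z^\top W/\sqrt n$. Now (N1) and (16), with $m=q$ and $x=C\log n$, give (G5). ∎
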